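# Network Inference from a Few Noisy Nodes: The Sharp Sample Threshold in Random Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a linear dynamical system on $m$ nodes in which only $s$ known nodes receive noise, while the others evolve deterministically. Rahimzamani and Kannan showed that on a Hamiltonian graph with random weights, one noisy node lets restricted directed information (RDI) recover the network from the exact law of the process. We ask how much data is needed when $T$ states are measured with Gaussian errors of known variance $\sigma^2\le1$. We treat directed Erdős–Rényi graphs with Gaussian weights, spectral radius $e^{-\gamma}$, and mean degree $d=m^{o(1)}$ that is at least a power of $s+\log m$. If $d/(s\log m)\to c$, the threshold is $T/\sigma^2=m^{(1+\sqrt{2\gamma c})^2}$. Above this exponent, provided $T$ is at least a power of $m$, an exhaustive search finds the exact parents of all but $o(m)$ nodes. Below it, any method that names $O(d)$ parents per node finds only a vanishing fraction of the edges. In particular, one noisy node and polynomially many samples suffice at logarithmic degree. By contrast, a test of RDI that is valid for all stable systems is powerless on almost every edge as long as $\log(T/\sigma^2)=o(m/s)$.**

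## I. Introduction

Methods that infer a causal network from time series usually rely on fresh randomness entering at every node. Directed information graphs [2] are an example. Rahimzamani and Kannan [1] asked how much of this randomness can be removed. They introduced restricted directed information and studied *semi-deterministic* linear systems, in which few nodes are noisy. For Gaussian weights on an Erdős–Rényi graph above the Hamiltonicity threshold, they proved that one noisy node makes the stationary covariance invertible, so that RDI returns the true graph.

That result concerns the exact law of the process, and it is not clear that it survives measurement error. The smallest eigenvalue of the covariance is typically exponentially small in $m/s$ [3]. The finite-sample guarantees for sparse systems in [4], [5] have noise at every node. For systems with few noisy nodes, Tsiamis and Pappas [6] exhibit classes that need exponentially many samples. Their upper bound is exponential in the controllability index, which is at least $m/s$. Sparsity is known to reduce the number of inputs needed for identifiability from exact data [7]. We know of no earlier polynomial sample bound for the model of [1] with one noisy node and measurement error.

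In this paper we determine the sample complexity of that model, with Gaussian measurement error added, up to a factor $m^{o(1)}$. Under the growth conditions (3) below, and when $d/s=O(\log m)$, the threshold is

$$\sqrt{\log (T/\sigma^2)}\;\sim\;\sqrt{\log m}+\sqrt{2\gamma d/s}.\tag{1}$$

Inference passes from almost nothing to almost everything at this point (Theorem III.1). As an example, take fixed $\sigma$, one noisy node, $d\sim\log m$ and spectral radius $0.9$. The threshold is then about $m^{2.13}$ samples. If $d/s\gg\log m$, no polynomial number of samples is enough. We also show that the RDI criterion, which conditions on all other nodes and makes no use of sparsity, is exponentially far from (1) (Theorem IV.1).

Here is a heuristic for (1). An impulse at a noisy node reaches a typical node after $k$ steps with amplitude about $m^{-1/2}e^{-\gamma k}$. The data measure it with accuracy $\sigma/\sqrt T$. So $K$ lags are visible, where $T/\sigma^2=me^{2\gamma K}$, and each row of the system matrix must satisfy $sK$ linear equations of decreasing accuracy. A wrong parent set can spend its $d$ weights on the $d$ most accurate equations. It then satisfies the others with probability about $\exp(-\gamma s(K-d/s)^2/2)$. Balancing this against $m^d$ candidate sets gives (1).

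The difficulty is that the unknown matrix generates the coefficients of its own equations, through walks much longer than the radius at which the graph looks like a tree. The main step of the proof is an anti-concentration bound for these coefficients with the exact exponent (Lemma III.6). Both directions of the theorem follow from it. We control the resolvent by the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [8], which Coste [9] applied to sparse matrices. An all-or-nothing transition was proved earlier for sparse regression with an independent Gaussian design [10].

Our result is statistical. The search examines $m^{O(d)}$ sets for a typical node, and we make no claim about efficient algorithms or about the remaining $o(m)$ nodes.

## II. Assumptions, Definitions and Notations

*The random system:*

Let $M$ be an $m\times m$ matrix with independent entries $M_{ji}=\delta_{ji}g_{ji}/\sqrt d$, where $\delta_{ji}\sim\mathrm{Bernoulli}(d/m)$ and $g_{ji}\sim\mathcal N(0,1)$ are independent. The parents of $j$ are $Pa(j)=\{i:M_{ji}\ne0\}$.

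The transition matrix is $A=r_mM$. Here $r_m$ is any function of $M$ that converges in probability to a constant $e^{-\gamma}\in(0,1)$. This covers the choice in [1], where the spectral radius of $A$ is set to a constant. Indeed, the spectral radius of $M$ is at most $1+o(1)$ by Lemma III.2 below. It is at least $1-o(1)$ by the sparse circular law [11], which states that the empirical spectral distribution of $M$ converges in probability to the uniform law on the unit disc when $d\to\infty$.

Fix a set $S$ of $s\ge1$ noisy nodes. The state and the observations are

$$X(t)=AX(t-1)+\sum_{y\in S}N_y(t)e_y,\qquad Y(t)=X(t)+\sigma Z(t),\tag{2}$$

where all $N_y(t)$ and $Z_v(t)$ are independent standard Gaussians. We take $X$ stationary and observe $Y(1),\dots,Y(T)$. If $A$ is unstable, an event of probability $o(1)$, the observations may be arbitrary. Throughout,

$$d=m^{o(1)},\qquad s+\log m\le d^{O(1)},\qquad 0<\sigma\le1.\tag{3}$$

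Logarithms are natural, and "w.h.p." means with probability tending to one as $m\to\infty$. Every $o(\cdot)$ stands for a deterministic sequence.

*Power series:*

We write $f[k]$ for the coefficient of $z^k$ in $f$, and $\|f\|_\rho=\sum_k\rho^k|f[k]|$ for $0<\rho<1$. These norms are submultiplicative. For a row of $s$ series we take the largest norm of an entry. For numerical vectors and matrices, $\|\cdot\|_2$ is the Euclidean norm of the entries.

Let $R(z)=(I-zM)^{-1}$. Let $H$ consist of the columns of $R$ indexed by $S$, and let $H_v$ be row $v$ of $H$. Then $X(t)=\sum_kr_m^kH[k]N(t-k)$.

Suppose two stable systems have impulse responses $G[k]$ and $G'[k]$. Conditioning on $N$ shows that the Kullback–Leibler divergence between their laws of $(N,Y)$ is

$$\frac{T}{2\sigma^2}\sum_k\|G[k]-G'[k]\|_2^2.\tag{4}$$

*The estimator:*

We use the noisy nodes as instrumental variables. Let $L=\lceil\log^2m\rceil$, and let $\langle\cdot\rangle$ denote the average over $L<t<T-L$. For $j\notin S$, say that a set $P\subseteq[m]$ *fits* if some $\beta\in[-1,1]^m$ supported on $P$ satisfies

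$$\Big|\big\langle (Y_j(t+1)-\beta^TY(t))\,Y_y(t-k)\big\rangle+\sigma^2\beta_y\mathbf 1_{k=0}\Big|\le(1+|P|)\frac{\sigma\log m}{\sqrt T}\tag{5}$$

for all $y\in S$ and $|k|\le L$. The estimate $\hat P_j$ is a smallest set that fits, or the empty set if there is none. It uses $S$ and $\sigma$, but not $d$ or $\gamma$.

Section III establishes the threshold, and Section IV compares it with RDI.

## III. Semi-deterministic Linear Systems

**Theorem III.1.** *Assume (3). Suppose that $d/(s\log m)\to c\in[0,\infty]$ and $T/\sigma^2=m^{\alpha+o(1)}$ with $0<\alpha<\infty$. Put*

$$\alpha^*=\big(1+\sqrt{2\gamma c}\big)^2,$$

*and fix $j\notin S$.*

(a) *If $\alpha>\alpha^*$ and $T\ge m^{\epsilon}$ for some fixed $\epsilon>0$, then $\hat P_j=Pa(j)$ w.h.p. Hence, by symmetry, w.h.p. all but $o(m)$ parent sets are recovered exactly.*

(b) *If $\alpha<\alpha^*$, then every estimator $\tilde P_j$ of size $O(d)$ has $\mathbb E|\tilde P_j\cap Pa(j)|=o(d)$. This holds even if the estimator is also given the noise $N$ and all other rows of $M$.*

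Thus, within the range (3), the number of noisy nodes needed for a budget $m^\alpha$ with $\alpha>1$ is governed by $2\gamma d/((\sqrt\alpha-1)^2\log m)$.

The proof takes up the remainder of the section. In Subsections A and B we fix $\kappa>0$ and set

$$K=\lceil\kappa\log m\rceil,\qquad n=sK.$$

Note that $n\le d^{O(1)}=m^{o(1)}$.

### A. Walk expansions

A *linear subgraph* is a vertex-disjoint union of directed cycles and at most one directed path, which may be a single vertex. For such a subgraph $\Gamma$, let $M(\Gamma)$ be the product of $M_{ji}$ over its edges $i\to j$. Put $D=\det(I-zM)$ and $F=DR$.

By the Leibniz formula, $D$ is the sum of $(-1)^{\#\text{cycles}}z^{\#\text{edges}}M(\Gamma)$ over the linear subgraphs with no path. The entry $F_{vy}$ is the same sum over those with a path from $y$ to $v$. Let $Q_{vy}$ be the part of $F_{vy}$ that comes from subgraphs with no cycles.

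The entries of $M$ have vanishing odd moments, and $\mathbb EM_{ji}^{2q}=(2q-1)!!\,d^{1-q}/m$. The three lemmas of this subsection also hold, with the same proofs, for a fixed principal submatrix of $M$ that omits $m^{o(1)}$ nodes outside $S$. The first follows the argument of [8].

**Lemma III.2.** *Fix $\rho<1$. W.h.p. $D$ has no zero in $|z|\le\rho$, and $\|1/D\|_\rho$ is bounded in probability. Moreover $\mathbb E\,(F-DI)_{vy}[k]^2\le k/m$ for all $v,y,k$.*

*Proof.* Distinct multilinear monomials in the entries of $M$ are orthogonal. There are at most $m^k$ monomials in $D[k]$, and at most $km^{k-1}$ in $(F-DI)_{vy}[k]$. This gives the last claim, and also $\mathbb ED[k]^2\le1$. So $D$ is tight as a random holomorphic function on the unit disc.

For fixed $k$, expand $\mathbb E(\operatorname{tr}M^k)^2$ over pairs of closed walks. A pattern with $V$ vertices and $E$ edges, each used an even number of times, has $V\le E\le k$ and contributes $O(m^{V-E}d^{E-k})$. Only $V=E=k$ survives in the limit. In that case either both walks go once around the same cycle, or each goes twice around its own. Hence $\limsup\mathbb E(\operatorname{tr}M^k)^2\le k+1$.

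Let $(D_\infty,t_1,t_2,\dots)$ be a subsequential limit in law of $(D,\operatorname{tr}M,\operatorname{tr}M^2,\dots)$. Since $\mathbb Et_k^2\le k+1$, the series $\sum_k t_kz^k/k$ converges almost surely on the disc. Comparing Taylor coefficients gives $D_\infty=\exp(-\sum_k t_kz^k/k)$, which has no zeros. So the maximum of $1/|D|$ on any smaller closed disc is bounded in probability. Cauchy's estimate finishes the proof. □

Choose $\rho_m\uparrow1$ slowly enough that w.h.p. $D$ has no zero in $|z|\le\rho_m$, and that both $\|1/D\|_{\rho_m}$ and $(1-\rho_m)^{-1}$ are at most $m^{o(1)}$. Write $\|\cdot\|_*=\|\cdot\|_{\rho_m}$. Then $|f[k]|\le m^{o(1)}\|f\|_*$ for $k=O(\log m)$. By Markov's inequality, w.h.p. for all $y,y'\in S\cup\{j\}$,

$$\sum_v\|R_{vy}\|_*^2\le m^{o(1)},\qquad \|(R-I)_{y'y}\|_*\le m^{-1/2+o(1)}.\tag{6}$$

We also need some fourth moments. They all come from one count.

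**Lemma III.3.** *Consider quadruples $(\Gamma_1,\dots,\Gamma_4)$ of linear subgraphs with at most $K$ edges each, whose paths have prescribed endpoints. Let $e$ be the number of distinct endpoints, and let $\tau\in\{0,1\}$. Restrict to quadruples whose union, with orientation ignored, has at most $\tau$ components that are trees. Then*

$$\sum\mathbb E\prod_{l=1}^4M(\Gamma_l)\le K^{O(1)}m^{\tau-e}.$$

*Proof.* A term vanishes unless every edge lies in two or four of the subgraphs. In that case the term is between $0$ and $m^{-E}$, where $E$ is the number of edges of the union. All in-degrees and out-degrees in the union are then at most two.

Let $V$ count the vertices that are not endpoints. Each has an incoming and an outgoing edge. If $J$ of them have total degree at least three, then $E-V\ge J/2$. Counting edges by components also gives $E-V\ge e-\tau$.

Cut the union at these $J$ vertices and at the endpoints. This leaves at most $2(J+e)$ directed segments, together with some isolated cycles. Along each segment or cycle, the set of $\Gamma_l$ that use an edge is constant, and it is one of seven sets.

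Since $J=O(K)$, there are $K^{O(J+1)}$ ways to specify the incidences, lengths and sets of the segments. After summing over vertex labels, each specification contributes at most $m^{-\max(J/2,\,e-\tau)}$. There are at most $m^l/l$ cycles of length $l$, so the isolated cycles contribute a further factor of at most $\exp(7\sum_{l\le K}1/l)=K^{O(1)}$. Summing over $J$ proves the bound. □

Let $k_1=\lceil\log m/\log(d/3)\rceil$, which is $o(K)$. For $b\notin S$ and for a set $B$ of such nodes, define

$$\xi_b=\big(\sqrt m\,Q_{by}[k]\big)_{y\in S,\ k_1\le k<K},\qquad \Xi_B=\frac1{|B|}\sum_{b\in B}\xi_b\xi_b^T.$$

Write $\Xi$ for the average over all nodes outside $S$.

**Lemma III.4.** *For every node $v$, all $k\le K$, $y\in S$, $b\notin S$, and every fixed set $B$:*

(i) $\mathbb E\big(\sum_{v'}F_{vv'}[k]^2\big)^2\le K^{O(1)}$.

(ii) $\mathbb E\,(F_{by}-DQ_{by})[k]^2\le K^{O(1)}m^{-2}$.

(iii) $\mathbb E\|\Xi-I\|_2^2=o(n)$ *and* $\mathbb E\|\Xi_B-\Xi\|_2^2\le n^2K^{O(1)}/|B|$.

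*Proof.* (i) In $F_{vv'}[k]^2F_{vv''}[k]^2$, only the component of $v$ can be a tree. Apply Lemma III.3 with $\tau=1$ and sum over $v',v''$.

(ii) The series $DQ_{by}-F_{by}$ is a signed sum over pairs consisting of a path and a family of cycles that meets it. After squaring, no component of the union is a tree. Apply Lemma III.3 with $\tau=0$ and $e=2$.

(iii) Four paths from $y$ to $b$ form a tree only if they coincide. Hence

$$\mathbb EQ_{by}[k]^4\le m^{-1}(3/d)^k+K^{O(1)}m^{-2},$$

and every entry of $\xi_b$ has fourth moment at most $K^{O(1)}$. The $\xi_b$ are exchangeable, so the variance bound for sampling without replacement gives the second claim.

For the first claim, take $b\ne b'$ and consider

$$\mathbb E\,Q_{by}[k]\,Q_{by'}[k']\,Q_{b'y}[k]\,Q_{b'y'}[k'].$$

The union of the four paths is connected. If $y\ne y'$, then $e=4$ and the expectation is at most $K^{O(1)}m^{-3}$. If $y=y'$, the same bound holds for the unions that are not trees. In a tree, the two paths to $b$ coincide, as do the two paths to $b'$, and so $k=k'$. The resulting two paths share only an initial segment, of some length $l$. Such terms total at most $m^{-2}\sum_{l\ge0}(3/d)^l$.

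Therefore an off-diagonal entry of $\Xi$ has second moment at most $m^{-1+o(1)}$. A diagonal entry has second moment at most $1+o(1)$ and, by counting paths, mean $1-o(1)$. Summing over the entries proves the claim. □

### B. Anti-concentration of the impulse response

In this subsection all series are taken modulo $z^K$, with the submultiplicative norm $\|f\|=\sum_{k<K}|f[k]|$.

Fix a large integer $\ell\ge3$ and explore the ancestors of $j$ to depth $\ell$. Let $W$ be the set of nodes at depth less than $\ell$, and $B$ the set at depth $\ell$. The exploration reveals only the rows of $M$ indexed by $W$. By union bounds, the following hold w.h.p.

- The explored graph is a tree that avoids $S$.
- All nodes of $W$ have between $d/2$ and $2d$ parents, and $|Pa(j)|\sim d$.
- All weights in the tree have absolute value between $d^{-\ell-2}$ and $1$.

For a tree node $v\ne j$, let $v^+$ be the next node on its path to $j$. For a node $g$ at depth two, let $W_g$ and $B_g$ be the nodes of $W$ and $B$ in the subtree rooted at $g$.

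Let $x=(M_{b^+b})_{b\in B}$ be the weights on the last layer. Let $\mathcal F$ be generated by the graph and all the other weights. Given $\mathcal F$, we have $x\sim\mathcal N(0,I/d)$.

Finally, let $M^0$ be $M$ with the rows in $W$ set to zero, and put $R^0=(I-zM^0)^{-1}$. This matrix is $\mathcal F$-measurable.

**Lemma III.5.** *If $\ell$ is large enough, then w.h.p.:*

(G1) $\sum_v\|R^0_{vy}\|^2\le m^{o(1)}$ *for all* $y\in W\cup S$.

(G2) $\|R^0_{by}\|\le m^{-1/2+o(1)}$ *for all* $b\in B$ *and* $y\in W\cup S$.

(G3) *For each node $v$, at most one $w\in W$ has $\|R^0_{vw}\|>m^{-1/5}$.*

(G4) *For each $g$ at depth two, the $n\times|B_g|$ matrix $U_g$ with entries $\sqrt m\,R^0_{by}[k]$ has at least $n-o(n)$ singular values that are at least $1$. Its rows are indexed by $y\in S$ and $k<K$, and its columns by $b\in B_g$.*

*Proof.* Condition on the exploration. Use primes for the objects of Subsection A built from the principal submatrix on $[m]\setminus W$. For $w\in W$, row $w$ of $R^0$ is $e_w^T$. For $v,v'\notin W$,

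$$R^0_{vv'}=R'_{vv'},\qquad D'R^0_{vw}=z\sum_{v'\notin W}F'_{vv'}M_{v'w}.$$

The entries $M_{v'w}$ here are independent of each other and of the submatrix. So for $v\notin W$ and $y\in (W\cup S)\setminus\{v\}$, Lemma III.2 gives $\mathbb E\|D'R^0_{vy}\|^2\le K^{O(1)}/m$. Since $\|1/D'\|\le m^{o(1)}$ w.h.p., Markov's inequality gives (G1) and (G2).

For $v\notin W$ and distinct $w,w'\in W$, independence of the two columns and Lemma III.4(i) give

$$\mathbb E\,\|D'R^0_{vw}\|^2\|D'R^0_{vw'}\|^2\le K^{O(1)}m^{-2}.$$

Sum over $v,w,w'$. W.h.p. all the products $\|R^0_{vw}\|\|R^0_{vw'}\|$ are then at most $m^{-1/2+o(1)}$, which implies (G3).

There are at most $4d^2$ nodes $g$, and $|B_g|\ge(d/2)^{\ell-2}$. Take $\ell$ large and apply Lemma III.4(iii). W.h.p. $\|\Xi'_{B_g}-\Xi'\|_2\le1/4$ for every $g$, and all but $o(n)$ eigenvalues of $\Xi'$ exceed $1/2$. So the matrix with columns $\xi'_b$, $b\in B_g$, has $n-o(n)$ singular values of size at least $\sqrt{|B_g|}/2$. By Lemma III.4(ii), w.h.p. each such matrix differs from the corresponding rows of $U_g$ by at most $m^{-1/2+o(1)}$ in norm. This proves (G4). □

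Let $\mathcal G\in\mathcal F$ be the event that (G1)–(G4) hold, together with the listed properties of the tree other than the bounds on $x$. Let $\mathcal G^+=\mathcal G\cap\{x\in[-1,1]^B\}$. Both events hold w.h.p.

We next record bounds that hold on $\mathcal G$ for *every* $x\in[-1,1]^B$. The resolvent identity gives

$$H_v=R^0_{vS}+\sum_{w\in W}R^0_{vw}H_w,\qquad H_w=z\sum_{v\in Pa(w)}M_{wv}H_v\quad(w\in W).$$

The second equation implies $\max_W\|H_w\|\le(2d)^\ell\max_B\|H_b\|$. Substituting this into the first and using (G2), we obtain

$$\max_{v\in W\cup B}\|H_v\|\le m^{-1/2+o(1)},\qquad \max_{b\in B}\|H_b-R^0_{bS}\|\le m^{-1+o(1)}.\tag{7}$$

By (G1), there are therefore $\mathcal F$-measurable numbers $\lambda_v=\sqrt m\|R^0_{vS}\|+m^{o(1)}\ge1$ such that

$$\sqrt m\,\|H_v\|\le\lambda_v\ \text{ for all }v,\qquad \sum_v\lambda_v\le m^{1+o(1)}.\tag{8}$$

**Definition III.1.** *A vector $u\in\mathbb R^m$ is* admissible *if $\|u\|_\infty\le d$ and there is a nonempty set $I_0\subseteq Pa(j)$ such that $|u_i|\ge d^{-\ell-2}$ on $I_0$ and $|\operatorname{supp}u\setminus Pa(j)|\le|I_0|$.*

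Let $a$ be row $j$ of $M$, written as a column. Suppose $a'$ is supported on a set $P\ne Pa(j)$ with $|P|\le|Pa(j)|$, and $\|a'\|_\infty\le d/2$. Then on $\mathcal G$ the vector $a'-a$ is admissible, with $I_0=Pa(j)\setminus P$.

For $0\le h\le K$, define the symmetric convex set

$$\mathcal K_h=\big\{u:\ \sqrt m\,\|u^TH[k]\|_\infty\le e^{-\gamma(h-k)}\text{ for all }0\le k<h\big\}.$$

**Lemma III.6.** *On $\mathcal G$, uniformly over admissible $u$ and $0\le h\le K$,*

$$\Pr\big(\mathcal G^+,\ u\in\mathcal K_h\ \big|\ \mathcal F\big)\le m^{o(n)}e^{-\gamma sh^2/2}.$$

*Proof.* *Step 1: choosing a subtree.* Say that $v$ *touches* $w\in W$ if $\|R^0_{vw}\|>m^{-1/5}$. A parent of $j$ touches only itself. By (G3), each other node of $\operatorname{supp}u$ touches at most one node.

There are at least $|I_0|d/2>|I_0|$ disjoint sets $W_g$ with $g^+\in I_0$. So one of them is touched by no node of $\operatorname{supp}u$. Fix such a $g$, and put $i=g^+$.

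*Step 2: the derivative is almost constant.* Let $\phi=u^TR$ and $\phi^0=u^TR^0$. Use the identity $R=R^0+zR(M-M^0)R^0$ and (G2). For $w\in W$ this gives

$$\phi_w=\phi^0_w+zM_{w^+w}\,\phi_{w^+}+O\Big(m^{-1/2+o(1)}\max_{w'\in W}\|\phi_{w'}\|\Big),$$

where the middle term is absent for $w=j$. By (G1), $\|\phi_w^0\|\le m^{o(1)}$. Iterating along the tree then gives $\max_W\|\phi_w\|\le m^{o(1)}$.

Put $\psi=\phi_i^0+zM_{ji}\phi_j^0$. This series does not depend on $x$, and it satisfies $\psi[0]=u_i$ and $\|\psi\|\le m^{o(1)}$. By Step 1, $\|\phi^0_w\|\le m^{-1/5+o(1)}$ on $W_g$. Hence for $b\in B_g$,

$$\phi_{b^+}=\pi_b\,z^{\ell-2}\psi+O(m^{-1/5+o(1)}).$$

Here $\pi_b$ is the product of the weights from $b^+$ to $i$, so that $m^{-o(1)}\le|\pi_b|\le1$.

Fix the coordinates of $x$ outside $B_g$ at any values in $[-1,1]$. Let $\Psi$ map the remaining coordinates to the $n$ coefficients of $\sqrt m\,u^TH$. Since $\partial(u^TH)/\partial x_b=z\phi_{b^+}H_b$, the bounds (7) give

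$$\Psi'(x)=\Lambda+O(m^{-1/6})\quad\text{in operator norm, on all of }[-1,1]^{B_g},\tag{9}$$

where

$$\Lambda=\mathsf T_{z^{\ell-1}}\,\mathsf T_\psi\,U_g\operatorname{diag}(\pi_b).$$

The matrix $\mathsf T_f$ is multiplication by $f$ on rows of $s$ series.

*Step 3: singular values.* Call a matrix with $n$ rows *nearly onto* if its transpose is bounded below by $m^{-o(1)}$ on a subspace of codimension $o(n)$. A product of a bounded number of such matrices is nearly onto.

The matrix $U_g\operatorname{diag}(\pi_b)$ is nearly onto by (G4). So is the shift $\mathsf T_{z^{\ell-1}}$, which loses $s(\ell-1)=o(n)$ dimensions. The matrix $\mathsf T_\psi$ is triangular with diagonal entries $u_i$. For some $\eta=o(1)$, it therefore has norm at most $m^\eta$ and determinant at least $m^{-\eta n}$ in absolute value. At most $2\sqrt\eta\,n$ of its singular values can then be below $m^{-\sqrt\eta}$. Thus $\Lambda$ is nearly onto.

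*Step 4: volume.* Keep only the $s\lceil h\rceil$ coordinates of $\Psi$ with $k<h$. The corresponding rows of $\Lambda$ have $n'\ge s\lceil h\rceil-o(n)$ singular values of size at least $m^{-o(1)}$. Let $E$ and $E'$ be the associated right and left singular subspaces.

The intersection of the cube with any translate of $E$ is convex. By (9), on this intersection the projection of $\Psi$ onto $E'$ is injective, and its inverse has Lipschitz constant $m^{o(1)}$.

The event $u\in\mathcal K_h$ puts $\Psi$ in a box with half-sides $e^{-\gamma(h-k)}$. By the volume formula for a zonotope, the projection of this box onto $E'$ has volume at most $4^n$ times the largest product of $n'$ half-sides. The product of all the half-sides is at most $e^{-\gamma sh^2/2}$. Omitting $o(n)$ of them costs a factor of at most $e^{\gamma K\cdot o(n)}=m^{o(n)}$.

Finally, the Gaussian density of $x$ along $E$ is at most $d^{n/2}=m^{o(n)}$. Integrating over the translates of $E$, and over the fixed coordinates, proves the lemma. □

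### C. Recovery above the threshold

We prove part (a), so $c<\infty$. Since $\alpha^*=1+2\gamma(c+\sqrt{2c/\gamma})$, we can choose $\kappa$ with

$$\kappa>c+\sqrt{2c/\gamma},\qquad 1+2\gamma\kappa<\alpha.\tag{10}$$

Then $d=O(n)$.

**Lemma III.7.** *W.h.p. $Pa(j)$ fits, and every $\beta$ that witnesses the fit of a set of size at most $2d$ satisfies $\beta/r_m-a\in\frac12\mathcal K_K$.*

*Proof.* Condition on a stable system for which (6) holds and $r_m=e^{-\gamma}+o(1)$. On the circle $|z|=r_m$ we have $R_{SS}=I+o(1)$ in operator norm. So the processes $Y_y$, $y\in S$, have uniformly bounded spectral densities.

Apply the standard tail bound for Gaussian quadratic forms and a union bound. W.h.p. the empirical covariances of $Y_y(t-k)$ with $Z_v(t)$, with $Z_j(t+1)$ and with $N_{y'}(t-l)$ are all within $O(\sqrt{\log m/T})$ of their means. This holds for all $v$, all $y,y'\in S$, $|k|\le L$ and $0\le l\le L$.

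With $u=\beta/r_m-a$, the residual in (5) is

$$-r_mu^TX(t)+\sigma\big(Z_j(t+1)-\beta^TZ(t)\big).$$

The second term, together with the correction in (5), contributes $O((1+|P|)\sigma\sqrt{\log m/T})$. Since $\|r_ma\|_\infty\le1$ w.h.p., the true parent set fits. For any witness $\beta$ as in the statement, it also follows that

$$|\langle u^TX(t)\,Y_y(t-k)\rangle|\le m^{-\alpha/2+o(1)}\qquad(y\in S,\ |k|\le L).$$

Let $\nu^2=\operatorname{Var}(u^TX(t))=\sum_kr_m^{2k}\|u^TH[k]\|_2^2$. Expand $X$ in terms of $N$. By (6), the lags beyond $L$ contribute $m^{-\omega(1)}$ w.h.p. So each empirical covariance in the last display is within $m^{o(1)}T^{-1/2}\nu+m^{-\omega(1)}$ of its mean, uniformly in $u$.

These means, over all $k\in\mathbb Z$, are the Fourier coefficients of $u^TH(R_{SS})^*$ on the circle $|z|=r_m$. By Parseval's identity their Euclidean norm is at least $\nu/2$. Those with $|k|>L$ contribute $m^{-\omega(1)}$. Hence

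$$\nu\le m^{-\alpha/2+o(1)}+m^{o(1)}T^{-1/2}\nu.$$

Since $T\ge m^\epsilon$, we get $\nu\le m^{-\alpha/2+o(1)}$. For $k<K$ this gives

$$\sqrt m\,\|u^TH[k]\|_\infty\le m^{(1-\alpha)/2+o(1)}e^{\gamma k}\le\tfrac12e^{-\gamma(K-k)},$$

where the last step uses (10). □

The next lemma shows that if one weight vector on a set explains the data, then many do.

**Lemma III.8.** *On $\mathcal G^+$, every $P$ with $|P|\le|Pa(j)|$ satisfies*

$$\operatorname{vol}\big(\mathcal K_K\cap[-1,1]^P\big)\ge m^{-o(n)}\exp\Big(-\gamma dK+\frac{\gamma d^2}{2s}\Big)\prod_{v\in P}\lambda_v^{-1}.$$

*Volume is taken in $\mathbb R^P$, and it equals $1$ if $P$ is empty.*

*Proof.* Let $q=\lceil d/s\rceil<K$. Consider the box in $\mathbb R^P$ with half-sides $e^{-\gamma(K-q)}/(4d\lambda_v)$. By (8), on this box every coordinate of $\sqrt m\,u^TH[k]$ has absolute value at most $\frac12e^{-\gamma(K-q)}$.

For each $k<q$, cut the range of each such coordinate into intervals of length $e^{-\gamma(K-k)}$. This partitions the box into at most $\prod_{k<q}(2e^{\gamma(q-k)})^s$ pieces. The difference of any two points in one piece lies in $\mathcal K_K\cap[-1,1]^P$. Taking the largest piece, the required volume is at least

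$$m^{-o(n)}\exp\big(-\gamma|P|(K-q)-\gamma sq^2/2\big)\prod_{v\in P}\lambda_v^{-1}.$$

Now use $|P|\le(1+o(1))d$ and $q=d/s+O(1)$. □

*Proof of Theorem III.1(a).* For $P\ne Pa(j)$ with $|P|\le|Pa(j)|$, put

$$V_P=\operatorname{vol}\{a'\in[-d/2,d/2]^P:\ a'-a\in\mathcal K_K\}.$$

By Lemma III.6 and Fubini's theorem,

$$\mathbb E[V_P\mathbf 1_{\mathcal G^+}\mid\mathcal F]\le m^{o(n)}e^{-\gamma sK^2/2}.$$

Suppose $\mathcal G^+$ and the conclusion of Lemma III.7 hold, but $\hat P_j\ne Pa(j)$. Then one of these sets $P$ fits, with some witness $\beta$. By convexity, the set defining $V_P$ contains $\beta/r_m+\frac12(\mathcal K_K\cap[-1,1]^P)$. So $V_P$ obeys the lower bound of Lemma III.8.

Apply Markov's inequality and sum over $P$. By (8),

$$\sum_P\prod_{v\in P}\lambda_v\le\Big(1+\sum_v\lambda_v\Big)^{|Pa(j)|}\le m^{d+o(n)}.$$

The error probability is therefore at most

$$o(1)+m^{d+o(n)}e^{-\frac{\gamma s}{2}(K-d/s)^2}=o(1)+\exp\Big(s\log^2m\,\big[c-\tfrac\gamma2(\kappa-c)^2+o(1)\big]\Big).$$

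This tends to zero by (10). □

### D. Impossibility below the threshold

*Proof of Theorem III.1(b).* Choose $\kappa\ge0$ with $\alpha<1+2\gamma\kappa$. If $c=0$, take $\kappa=0$. If $0<c<\infty$, require in addition

$$c<\kappa<c+\sqrt{2c/\gamma}.\tag{11}$$

These choices are possible because $\alpha<\alpha^*$. As before, let $K=\lceil\kappa\log m\rceil$ and $n=sK$.

Condition on all rows other than $j$, and on $p=|Pa(j)|$. We may assume $p\sim d$. The row $a$ then has a law $\Pi$ with a uniform support of size $p$ and independent $\mathcal N(0,1/d)$ weights. Write $H^a$ and $r^a$ to show how $H$ and $r_m$ depend on $a$.

Let $\chi$ be column $j$ of the resolvent of $M$ with row $j$ set to zero. It does not depend on $a$, and $Re_j=\chi R_{jj}$. By (6), w.h.p. $\sum_v\|\chi_v\|_*^2\le m^{o(1)}$, and we assume this too.

For two rows $a,a'$, put $\Delta=H_j^{a'}-H_j^a$. The resolvent identity and the equation $H_j^a=za^TH^a$ give

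$$H^{a'}-H^a=\chi\Delta,\qquad z(a'-a)^TH^a=(1-za'^T\chi)\Delta.\tag{12}$$

*Step 1: cells of indistinguishable rows.* Call $a$ *regular* if $\|a\|_\infty\le1$, $r^a=e^{-\gamma}+o(1)$, the system is stable, and (6) holds. The true row is regular w.h.p. Put all irregular rows in one cell. Partition the regular rows by recording the following.

- The value of $r^a$, to accuracy $m^{-\alpha-1}$.
- Each $\sqrt m\,H^a_{jy}[k]$ with $y\in S$ and $1\le k\le K$, to accuracy $\zeta e^{-\gamma(K-k)}$.

Here $\zeta=m^{-o(1)}$. By (6), the number of cells is at most

$$N_0=m^{O(1)+o(n)}e^{\gamma sK^2/2}.$$

Let $a,a'$ lie in the same regular cell. If $\zeta$ is small enough, the second identity in (12) shows that $a'-a\in\mathcal K_K$, where $\mathcal K_K$ is defined from $H^a$.

Next, $\|\Delta\|_{r^a}\le m^{-1/2+o(1)}e^{-\gamma K}$. This follows from the recorded values for $k\le K$, and from (6) for $k>K$. The first identity in (12), together with (6), now gives

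$$\sum_k\big\|(r^a)^kH^a[k]-(r^{a'})^kH^{a'}[k]\big\|_2^2\le m^{-1-2\gamma\kappa+o(1)}+m^{-2\alpha-2+o(1)}.$$

By (4) and Pinsker's inequality, the two laws of $(N,Y)$ are $o(1)$ apart in total variation.

*Step 2: two rows of one cell share few parents.* Let $a$ be the true row, and draw $a'$ from $\Pi$ conditioned on the cell of $a$. Let $O=|\operatorname{supp}a\cap\operatorname{supp}a'|$. We show that $\Pr(O\ge\delta d)\to0$ for each fixed $\delta>0$.

With probability at least $1-1/m$, the cell of $a$ has $\Pi$-mass at least $1/(mN_0)$. Under $\Pi$ itself, an overlap of at least $\delta d$ has probability at most $2^p(p/m)^{\delta d}=m^{-\delta d+o(d)}$. If $c=0$ or $c=\infty$, then $N_0=m^{o(d)}$, and the claim follows.

Now let $0<c<\infty$, so that $n$ and $d$ have the same order. By Step 1,

$$\Pr(O\ge\delta d)\le o(1)+mN_0\,\mathbb E\Big[\mathbf 1_{\mathcal G^+}\,\Pi\big\{a':O\ge\delta d,\ \|a'\|_\infty\le1,\ a'-a\in\mathcal K_K\big\}\Big].\tag{13}$$

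The row $a$ is $\mathcal F$-measurable. If $a'$ has a different support from $a$, then $a'-a$ is admissible. By Lemma III.6, such rows contribute to (13) at most

$$mN_0\cdot m^{-\delta d+o(d)}e^{-\gamma sK^2/2}=m^{-\delta d+o(d)}.$$

The supports are equal with $\Pi$-probability $m^{-d+o(d)}$. In that case define $h\le K$ by $\|a'-a\|_\infty=2e^{-\gamma(K-h)}$. For $0\le h_0\le K$, the Gaussian weights give $h\le h_0$ with probability at most $m^{o(d)}e^{-\gamma d(K-h_0)}$.

If $h\ge0$ and $a'-a\in\mathcal K_K$, then the admissible vector $e^{\gamma(K-h)}(a'-a)$ lies in $\mathcal K_h$. Split $[0,K]$ into unit intervals and apply Lemma III.6 on each. For $h<0$ use the preceding bound with $h_0=0$. Rows with equal support then contribute to (13) at most

$$N_0\,m^{-d+o(d)}\max_h e^{-\gamma d(K-h)-\gamma sh^2/2}\le m^{-d+o(d)}e^{\frac{\gamma s}2(K-d/s)^2}.$$

This tends to zero by (11), which proves the claim. Since $O\le p$ and $\mathbb Ep^2=O(d^2)$, it follows that $\mathbb EO=o(d)$.

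*Step 3: conclusion.* By Step 1, we may generate the data from a fixed representative of the true cell. This changes $\mathbb E|\tilde P_j\cap Pa(j)|$ by $o(d)$. The estimator is then independent of $a$ given the other rows, $p$ and the cell.

Let $\theta_v$ be the probability that $v\in Pa(j)$ given this information. Then $\mathbb E\sum_v\theta_v^2=\mathbb EO$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{v\in\tilde P_j}\theta_v\le\big(\mathbb E|\tilde P_j|\cdot\mathbb EO\big)^{1/2}=o(d).\qquad\square$$

## IV. Restricted Directed Information

The RDI graph of [1] contains the edge $i\to j$ when

$$I\big(X_i(t-1);X_j(t)\ \big|\ \{X_v(t-1)\}_{v\ne i}\big)>0.\tag{14}$$

Given the exact law of $X$, this graph is correct whenever the stationary covariance is invertible [1, Lemma III.4]. We now show that (14) cannot be tested with anything like the amount of data in Theorem III.1. The proof uses the dimension count behind the Gramian bounds of [3].

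**Theorem IV.1.** *Assume (3) and $\log(T/\sigma^2)=o(m/s)$. W.h.p., for all but $o(md)$ edges $i\to j$, there is a stable matrix $A'$ with the following properties.*

(a) *$A'_{ji}=0$, so the RDI in (14) vanishes for $A'$.*

(b) *$\|A'-A\|_2=o(1)$, and the laws of the observations under $A$ and $A'$ are $o(1)$ apart in total variation.*

*Consequently, a test of zero RDI that has level $\eta$ over all stable systems (2) detects each such edge with probability at most $\eta+o(1)$.*

*Proof.* Choose an integer $k_0=o(m/s)$ with $k_0/\log(mT/\sigma^2)\to\infty$, and fix $\rho\in(e^{-\gamma},1)$. Let $\mathsf P$ be the orthogonal projection onto the span of the columns of $H[0],\dots,H[k_0-1]$. Its trace is at most $sk_0=o(m)$. Consider the edges $i\to j$, $i\ne j$, for which

$$\|\mathsf Pe_i\|_2^2\le\tfrac12,\qquad \sum_v\|R_{vj}\|_\rho^2\le d^{1/4},\qquad |M_{ji}|\le d^{-1/4}.$$

The first condition fails at $o(m)$ nodes. By Lemma III.2, w.h.p. so does the second. The sum of the squared degrees has mean $O(md^2)$, so by the Cauchy–Schwarz inequality these nodes meet $o(md)$ edges w.h.p. Loops and edges that fail the third condition also number $o(md)$ w.h.p.

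For any remaining edge, put

$$u=\frac{(I-\mathsf P)e_i}{\|(I-\mathsf P)e_i\|_2^2},\qquad M'=M-M_{ji}\,e_ju^T,\qquad A'=r_mM'.$$

Then $u_i=1$ and $\|u\|_2\le\sqrt2$. So $A'_{ji}=0$ and $\|A'-A\|_2=o(1)$. Also

$$\det(I-zM')=D(z)\big(1+zM_{ji}u^TRe_j\big).$$

On $|z|\le\rho$ the last factor is $1+O(d^{-1/8})$, so $A'$ is stable. By the Sherman–Morrison formula, the transfer function $H'$ of $M'$ satisfies

$$H'-H=-\frac{zM_{ji}\,Re_j}{1+zM_{ji}u^TRe_j}\;u^TH.$$

The series $u^TH$ vanishes to order $k_0$. By (6), on $|z|=r_m$ the difference therefore has norm at most $m^{o(1)}(r_m/\rho)^{k_0}$. By Parseval's identity and the choice of $k_0$, the divergence (4) tends to zero. □

The modified row of $A'$ is not required to be sparse, which is why Theorem IV.1 is consistent with Theorem III.1(a). With one noisy node and $d\sim c\log m$, restricting attention to sparse explanations lowers the required value of $T/\sigma^2$ from exponential in $m$ to $m^{(1+\sqrt{2\gamma c})^2+o(1)}$.

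## References

[1] A. Rahimzamani and S. Kannan, "Network inference using directed information: The deterministic limit," in *Proc. 54th Allerton Conference on Communication, Control, and Computing*, 2016.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Transactions on Information Theory*, vol. 61, no. 12, pp. 6887–6909, 2015.

[3] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 1, pp. 40–52, 2014.

[4] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," in *Advances in Neural Information Processing Systems*, 2010.

[5] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396, 2019.

[6] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

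[7] D. Hayden, Y. H. Chang, J. Goncalves, and C. J. Tomlin, "Sparse network identifiability via compressed sensing," *Automatica*, vol. 68, pp. 9–17, 2016.

[8] C. Bordenave, D. Chafaï, and D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probability Theory and Related Fields*, vol. 182, pp. 1163–1181, 2022.

[9] S. Coste, "Sparse matrices: Convergence of the characteristic polynomial seen from infinity," *Electronic Journal of Probability*, vol. 28, 2023.

[10] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. Conference on Learning Theory*, 2019.

[11] M. Rudelson and K. Tikhomirov, "The sparse circular law under minimal assumptions," *Geometric and Functional Analysis*, vol. 29, pp. 561–637, 2019.
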